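\documentclass[acmsmall,nonacm]{acmart}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\low}{low}

\begin{document}

\title{Optimal History Independent Learning-Augmented Search Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \emph{learning-augmented dictionary} receives a frequency estimate $f_x$ with each key $x$.
It should find $x$ in about $\log 1/f_x$ comparisons, and never need many more than $\log n$.
Goyal, Sridhar, and Zheng obtained both bounds, up to constant factors and in expectation, in a
dynamic structure that is \emph{strongly history independent}: repeated snapshots of its memory
disclose nothing about the operations performed between them, beyond their net effect.

We remove the constant factors and the expectation from the search bounds. For any
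$\alpha,\beta>0$ with $\eps=1-\alpha-\beta>0$, we maintain a single strongly history independent
binary search tree in which every key, for every random seed, is found within
\[
\min\bigl\{\lceil\log (1/(\alpha f_x))\rceil,\ \lceil\log (n/\beta)\rceil\bigr\}
\]
comparisons. Keys of arbitrary frequency are inserted and deleted in
$O(\eps^{-1}\log(2n/\beta))$ expected time. The construction rests on two techniques:
\emph{snapping}, which makes the effect of an update die out, and \emph{patching}, which repairs
the part of the tree that the update reaches.

We also prove matching lower bounds. No tree meets the search bound in general when
$\alpha+\beta>1$. When $\alpha,\beta=\Omega(1)$ and $\eps\ge n^{-1/4}$, every binary search tree
that meets it needs $\Omega(\eps^{-1}\log n)$ amortized work per update, even if it is randomized
and reveals its entire history.
\end{abstract}

\maketitle

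\section{Introduction}

An ordered dictionary stores a changing set of $n$ keys and answers membership, predecessor, and
range queries. A balanced tree spends about $\log n$ comparisons on each search, which is wasteful
when a few keys receive most of the queries. Lin {\it et al.}~\cite{lin} proposed letting a learned
model attach a frequency estimate $f_x$ to each key. A structure is \emph{consistent} if it finds
$x$ in $O(\log 1/f_x)$ time and \emph{robust} if searches take $O(\log n)$ time however wrong the
estimates are. Zeynali {\it et al.}~\cite{zeynali} achieved both properties with a skip-list.
See also~\cite{chen,fu}.

The layout of a dictionary can betray the operations that produced it. \emph{History
independence}~\cite{naor,hartline} rules this out, and its strong form does so even for an
observer who reads the memory several times. Goyal {\it et al.}~\cite{goyal} gave the first
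dynamic, consistent, and robust dictionary with strong history independence. Their \emph{pairing}
technique keeps each key in both a biased and an unbiased structure, and moves to the second when
a search in the first runs too long. With the randomized trees they use, a search takes
$O(\min\{\log 1/f_x,\log n\})$ expected time. Every key needs an estimate, and the biased copy,
which must also be updated, can have linear depth. They measure a slowdown of up to two relative
to their weakly history independent tree and ask how far the gap can be narrowed.

Sharper search bounds are known when privacy is not required. Static trees achieve depth
$\min\{\log 1/f_x,\log n\}+O(1)$ by Mehlhorn's method~\cite{mehlhorn} with a floor on the weights;
see Bose and Dou\"ieb~\cite{bose}. Golin {\it et al.}~\cite{golin} maintain this bound
dynamically, but their weights are access counts that change by one per operation. Biased search
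trees~\cite{bent,seidel,gila} allow a key of any weight to arrive in one step, as predictions
require, but lose a constant factor in depth. For unweighted trees,
Fagerberg~\cite{fagerberg96,fagerberg99} showed that height $\lceil\log(n+1)+\eps\rceil$ costs
$\Theta(1/\eps)$ amortized rebalancing work. We know of no earlier tree, history independent or
not, that combines an additive depth guarantee with logarithmic-time updates of arbitrary weight.

In this work, we give such a tree, and it is strongly history independent
(Theorem~\ref{thm:main}). It has one node per key, accepts keys without estimates, and is updated
in $O(\log n)$ expected time whatever the estimates are. Two settings of its parameters guarantee
\[
\bigl\lceil\min\{\log 1/f_x,\log n\}+1.1\bigr\rceil
\qquad\text{and}\qquad
\min\bigl\{\lceil\log 1/f_x+0.1\rceil,\ \lceil\log n\rceil+5\bigr\}
\]
comparisons, respectively. These bounds hold for every seed, so they survive a breach that
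exposes the random bits. We use two techniques. \emph{Snapping} lays the keys out on a line and
rounds a few positions to random grids, which absorb the displacement caused by an update.
\emph{Patching} finds and rebuilds the nodes that the displacement affects.

We then show that the tradeoff between consistency, robustness, and update time is optimal for
binary search trees (Theorem~\ref{thm:lower}). The lower bound makes no privacy assumption, so
in its range of parameters strong history independence costs nothing in the search guarantee and
at most a constant factor in expected update time.

\section{Learned Search Trees with Additive Guarantees}

Appendix~\ref{sec:hi} recalls the definition of history independence. The \emph{state} is a set
$S$ of $n$ keys, each with a value and an estimate $f_x\ge0$. As in~\cite{goyal}, the estimates
sum to at most $1$ at all times. A key with no estimate has $f_x=0$, and an estimate is changed
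by a deletion followed by an insertion. Logarithms are binary, and a \emph{power} is one of the
numbers $1,2,4,\dots$. The root of a tree has depth $1$, so the depth of a key is the number of
three-way comparisons used to find it.

\begin{definition}[$(\alpha,\beta)$-Tree]
For $\alpha,\beta\in(0,1)$, an \emph{$(\alpha,\beta)$-tree} is a binary search tree with one node
per key in which every key $x$ satisfies
\[
\depth(x)\le\left\lceil\log\frac{1}{\max\{\alpha f_x,\ \beta/n\}}\right\rceil .
\]
\end{definition}

Thus $\alpha$ measures consistency and $\beta$ measures robustness. The height is at most
$\lceil\log(n/\beta)\rceil$, which also bounds unsuccessful searches and predecessor queries.
We write $\eps=1-\alpha-\beta$ and assume $\eps>0$ until Section~\ref{sec:lower}.

Our algorithms run on a word RAM whose word length $\omega$ exceeds $\log(n/\beta)$ by a
sufficiently large constant. Keys, values, estimates, and parameters occupy one word each. We
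count multiplication in $\mathrm{GF}(2^\omega)$, used only for hashing, as one operation. All
randomness comes from a \emph{seed} of $O(\omega)$ words drawn at initialization. Expected times
are over the seed, for operations chosen independently of it.

\subsection{A Strongly History Independent Cutoff}

Following the thresholding scheme of~\cite{goyal}, we raise small estimates to a floor that
depends on a cutoff $N\approx n$, and rebuild when $N$ changes. The cutoff there, taken from
Hartline {\it et al.}~\cite{hartline}, is resampled during updates and is weakly history
independent. We fix all the rebuilding points in advance.

Let $\theta$ be a uniformly random word of the seed, and let $\kappa(m)$ be the largest power
that is at most $\max\{1,\eps m/2\}$. Call $m\ge1$ a \emph{checkpoint} if
$m\equiv\theta\pmod{\kappa(m)}$. For $n\ge1$, let $N$ be the largest checkpoint that is at
most $n$.

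\begin{lemma}\label{lem:cutoff}
For every seed, $(1-\eps/2)n<N\le n$. The cutoffs for sizes $n-1$ and $n$ differ with probability
at most $4/(\eps n)$.
\end{lemma}
\begin{proof}
Some $m$ with $n-\kappa(n)<m\le n$ is congruent to $\theta$ modulo $\kappa(n)$. It is a checkpoint
because $\kappa(m)$ divides $\kappa(n)$. Hence $n-N\le\kappa(n)-1<\eps n/2$. The cutoffs differ
only if $n$ is a checkpoint, which has probability $1/\kappa(n)\le4/(\eps n)$.
\end{proof}

Set $L=\lceil\log(N/\beta)\rceil$ and $U=2^L$. Give each key a target depth and a \emph{width},
\[
d_x=\left\lceil\log\frac1{\max\{\alpha f_x,\ \beta/N\}}\right\rceil\le L,
\qquad w_x=2^{L-d_x}.
\]
Since $N\le n$, a tree with $\depth(x)\le d_x$ for all $x$ is an $(\alpha,\beta)$-tree. Moreover,
\begin{equation}\label{eq:width}
n\le\sum_{x\in S}w_x\le\Bigl(\alpha+\frac{\beta n}N\Bigr)U
\le\frac{1-\eps}{1-\eps/2}\,U<(1-\eps/2)U .
\end{equation}

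\section{Snapping}\label{sec:snap}

Our starting point is the bisection method of Mehlhorn~\cite{mehlhorn}: place intervals of
length $w_x$ side by side in $(0,U)$, make the key whose interval contains $U/2$ the root, and
recurse. This tree depends only on the state, but an insertion shifts all later intervals and can
change most of it. A shift by a multiple of a large power, on the other hand, changes only the
top of the tree. We therefore spend the room left over in~\eqref{eq:width} on turning small shifts
into either no shift or a large one. The keys that do this are sampled at geometrically
decreasing rates, like the towers of a biased skip-list~\cite{bagchi}.

Let $\delta$ be the largest number of the form $2^{-i}$ with $\delta\le\eps/(6L)$. Let $h$ be an
$(L+6)$-wise independent hash function from keys to $\{1,\dots,U\}$. For each power $p\le U$, let
$r_p$ be a pairwise independent hash function from keys to residues modulo $p$. These functions
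have uniform values and are independent of each other and of $\theta$. We obtain them by truncating
random polynomials over $\mathrm{GF}(2^\omega)$, where $h$ uses the first $L+6$ of $\omega+6$
stored coefficients. Evaluating $h$ takes $O(L)$ time.

The \emph{modulus} $\mu_x$ is the largest power $p$ with $w_x<p\le\delta U$ and
$h(x)\le\delta Uw_x/p$. If there is no such power, $\mu_x=1$. Thus
\begin{equation}\label{eq:mod}
\Pr[\mu_x\ge p]=\delta w_x/p\quad\text{for powers } w_x<p\le\delta U,
\qquad\text{and so}\qquad \E[\mu_x-1]\le L\delta w_x .
\end{equation}
The \emph{offset} of $x$ is $r_{\mu_x}(x)$.

\begin{definition}[Snapped Layout]
Process the keys in increasing order, starting at position $0$. If the current position is $a$,
let $P_x$ be the least integer that is at least $a+w_x$ and is congruent to the offset of $x$
modulo $\mu_x$. Key $x$ receives the interval $(a,P_x]$, and the current position becomes $P_x$.
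\end{definition}

The length of this interval lies between $w_x$ and $w_x+\mu_x-1$. We say that the state
\emph{overflows} if $\sum_{x\in S}(\mu_x-1)>\eps U/2$. For such a state we use the layout in which
every modulus is replaced by $1$. In both cases, \eqref{eq:width} shows that all intervals lie in
$(0,U)$.

\begin{lemma}\label{lem:overflow}
For any state and any $\theta$, the probability of overflow is at most $2^{-L}<1/n$.
\end{lemma}
\begin{proof}
We use the symmetric polynomial method of Schmidt {\it et al.}~\cite{schmidt}. The variables
$\xi_x=(\mu_x-1)/(\delta U)$ lie in $[0,1]$, and their sum $\xi$ has mean at most $L$
by~\eqref{eq:width} and~\eqref{eq:mod}. Let $Z$ be the sum of $\xi_{x_1}\cdots\xi_{x_L}$ over
ordered $L$-tuples of distinct keys. By $L$-wise independence, $\E Z\le L^L$. Overflow implies
$\xi\ge3L$, and then $Z\ge\xi(\xi-1)\cdots(\xi-L+1)\ge(2L)^L$. Apply Markov's inequality.
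\end{proof}

Define $\rank(x)$ as the largest $j$ such that the interval of $x$ contains a multiple of $2^j$.
For an interval $(a,b]$ this is the highest bit in which $a$ and $b$ differ, so it can be computed
in $O(1)$ time~\cite{fredman}. Between two odd multiples of $2^j$ lies a multiple of $2^{j+1}$.
Hence every set of consecutive keys has a unique key of maximum rank. The \emph{snapped tree}
has the key of maximum rank at its root and is built recursively on the keys to either side.

\begin{lemma}\label{lem:depth}
For every seed, the snapped tree is an $(\alpha,\beta)$-tree.
\end{lemma}
\begin{proof}
The interval of $x$ contains $w_x$ consecutive integers, so $\rank(x)\ge L-d_x$. Ranks are at
most $L-1$ and strictly decrease down the tree. Thus $\depth(x)\le L-\rank(x)\le d_x$.
\end{proof}

Given the ranks in key order, this tree can be built in linear time by the stack algorithm for
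Cartesian trees~\cite{gabow}. A full rebuild, including hashing, takes $O(nL)$ time.

\section{Patching: Obtaining Fast Updates}\label{sec:patch}

We now show how to pass, in either direction, between the trees of $S$ and $S'=S\cup\{x\}$.
If $S$ is empty, the cutoffs differ, or either state overflows, we rebuild. Otherwise we call the
update \emph{ordinary}. Until the proof of Theorem~\ref{thm:main}, fix a $\theta$ for which the two
cutoffs agree. Shifts and pivots below are defined from the snapped layouts with the original
moduli, so they make sense even when a state overflows.

Let $P_y$ and $P'_y$ denote right endpoints in the layouts of $S$ and $S'$. Keys before $x$ have
the same interval in both. Define the \emph{shift} $\Delta_x$ to be the length of the interval of
$x$, and let $\Delta_y=P'_y-P_y$ for $y>x$. If $y^-$ precedes $y>x$ in $S'$, then the left endpoint
of $y$ moves by $\Delta_{y^-}$. The definition of the layout gives two facts:
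\begin{equation}\label{eq:shift}
\mu_y\text{ divides }\Delta_y,\qquad\text{and if $\mu_y$ divides $\Delta_{y^-}$, then }
\Delta_y=\Delta_{y^-}.
\end{equation}

Let $\low(z)$ be the largest power dividing $z$, with $\low(0)=\infty$. We define \emph{pivots}
$z_0,z_1,\dots$ as follows. Let $z_0=x$, let $p_i=\low(\Delta_{z_i})$, and let $z_{i+1}$ be the
first key after $z_i$ whose modulus exceeds $p_i$, if there is one. By~\eqref{eq:shift},
$p_{i+1}\ge\mu_{z_{i+1}}>p_i$. Let $\Pi$ be the set of finite $p_i$. It is nonempty, and there are
at most $|\Pi|+1$ pivots.

\emph{Stretch} $i$ consists of the keys strictly between $z_i$ and $z_{i+1}$, or of all keys after
$z_i$ if it is the last pivot. By~\eqref{eq:shift}, every interval in this stretch is translated by
$\Delta_{z_i}$. So only pivots change length, and for $y$ in stretch $i$,
\begin{equation}\label{eq:rank}
\min\{\rank(y),\log p_i\}\text{ is the same in both layouts.}
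\end{equation}
A key $y$ in stretch $i$ is \emph{exposed} if $\rank(y)\ge\log p_i$.

Each node stores its width, modulus, offset, interval length, and rank, together with the total
length and the maximum modulus in its subtree. Endpoints are not stored. Any endpoint can be
recovered from the lengths in $O(L)$ time.

\begin{lemma}\label{lem:patch}
An ordinary update with $e$ exposed keys takes $O(L|\Pi|+e)$ time.
\end{lemma}
\begin{proof}
First find the pivots in order, along with their new lengths. Given $z_i$ and its shift, the
subtree maxima locate $z_{i+1}$. Its new left endpoint is its current one plus $\Delta_{z_i}$ for an
insertion, or minus $\Delta_{z_i}$ for a deletion, and this determines its new length and its
shift. Each pivot takes $O(L)$ time.

Next, mark in the current tree the pivots, their neighbors in the sorted order of $S'$, the exposed
keys, and all ancestors of these. (For an insertion, $x$ itself is not yet present.) To find the
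exposed keys of stretch $i$, traverse the tree from the root, entering a node only if its rank is
at least $\log p_i$ and its search range meets the stretch. Apart from exposed keys, this visits
only the $O(L)$ nodes on the paths to the two ends of the stretch. Marking therefore takes
$O(L|\Pi|+e)$ time.

We claim that each maximal unmarked subtree $F$ is also a subtree of the new tree. Let $j$ be the
rank of its root, and let $u$ and $v$ be the keys just before and after $F$, where these exist.
They are ancestors of $F$, so their ranks exceed $j$. As $F$ contains no pivot and no neighbor of a
pivot, $F\cup\{u,v\}$ lies entirely before $x$ or within one stretch $i$. In the first case none
of its ranks change. In the second, $j<\log p_i$ because $F$ has no exposed key. Then
by~\eqref{eq:rank}, the ranks in $F$ are unchanged and those of $u$ and $v$ still exceed $j$.
Consecutive keys that are all outranked by the keys on either side form a subtree, which proves
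the claim.

Finally, list the marked nodes and the maximal unmarked subtrees in key order, and add or remove
$x$. Prefix sums of the lengths give the new ranks of $x$ and the marked nodes. Run the Cartesian
tree algorithm on this list, treating each unmarked subtree as one item with the rank of its root.
By the claim these items become leaves, and we obtain the new snapped tree. Recompute the subtree
fields of the rebuilt nodes bottom-up. All of this is linear in the number of marked nodes.
\end{proof}

It remains to bound $|\Pi|$ and $e$. For a power $p$, let $Y_p$ be the longest run of consecutive
keys, starting just after $x$, whose moduli are all at most $p$. Define
\[
X_p=1+2\sum_{y\in Y_p}\min\Bigl\{1,\frac{w_y+\mu_y-1}{p}\Bigr\}\quad\text{if }p<\delta U,
\qquad X_p=1/\delta\quad\text{otherwise.}
\]
Note that $X_p$ depends on $h$ but not on the offsets.

\begin{lemma}\label{lem:exposed}
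In an ordinary update, a stretch with $p_i=p<\infty$ has at most $X_p$ exposed keys. Moreover,
$\E[X_p\mid h(x)]=O(1/\delta)$ for every $p$ and every value of $h(x)$.
\end{lemma}
\begin{proof}
The interval of each exposed key contains a multiple of $p$. If $p\ge\delta U$, there are at most
$1/\delta$ of these in $(0,U)$, so assume $p<\delta U$. The stretch is contained in $Y_p$, since
every key after $x$ up to the end of the stretch has modulus at most $p_i$. Suppose $k$ of its
intervals have length at least $p$. They split the others into at most $k+1$ runs, and a run of
total length $\ell$ contains at most $1+\ell/p$ multiples of $p$. Adding up gives at most $X_p$
exposed keys.

For the expectation, fewer than $1/\delta$ keys have width at least $\delta U$, and they contribute
$O(1/\delta)$. Consider only the other keys after $x$. Put $a_y=\min\{1,w_y/p\}$.
By~\eqref{eq:mod},
\[
\Pr[\mu_y>p]=\Pr[\mu_y\ge2\max\{p,w_y\}]=\frac{\delta a_y}2,
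\qquad
\E\min\Bigl\{1,\frac{w_y+\mu_y-1}{p}\Bigr\}\le2a_y .
\]
Given $h(x)$ and $h(y)$, the number of these keys strictly between $x$ and $y$ with modulus above
$p$ is a sum of $4$-wise independent indicators with mean $\nu_y=\frac\delta2\sum_{x<z<y}a_z$.
Its fourth central moment is at most $\nu_y+3\nu_y^2$, and it must be zero if $y\in Y_p$. So when
$\nu_y\ge1$, the conditional probability that $y\in Y_p$ is at most $4/\nu_y^2$. For each integer
$k\ge0$, the keys with $\lfloor\nu_y\rfloor=k$ have $\sum a_y\le2/\delta+1$. Their total expected
contribution to the sum in $X_p$ is therefore at most
$2(2/\delta+1)(1+\sum_{k\ge1}4/k^2)=O(1/\delta)$.
\end{proof}

Paying $1/\delta$ at all $L$ scales would give an update time of $O(L^2/\eps)$. The next lemma saves
a factor of $L$. Because $w_x$ is a power, the shift usually starts at a single scale, and it is
unlikely to climb much higher.

\begin{lemma}\label{lem:decay}
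Fix any $h$ with $\mu_x=1$. Then every $p\in\Pi$ is at least $w_x$, and
$\Pr[p\in\Pi]\le w_x/p$ over the choice of the functions $r_1,r_2,r_4,\dots$.
\end{lemma}
\begin{proof}
Let $y_0=x$ and $q_0=w_x$. Let $y_{i+1}$ be the first key after $y_i$ with modulus above $q_i$, and
let $q_{i+1}$ be that modulus. This sequence is determined by $h$. We show by induction that
$\Delta_{y_i}$ equals $q_i$ with probability $w_x/q_i$ and is $0$ otherwise. This suffices, as
then $\Pi=\{q_i:\Delta_{y_i}=q_i\}$. The case $i=0$ holds because $\mu_x=1$.

Write $y=y_{i+1}$ and $q=q_{i+1}$. By~\eqref{eq:shift}, the shift $\Delta_{y_i}$ reaches the left
endpoint of $y$ unchanged. If it is $0$, so is $\Delta_y$. Suppose it is $q_i$, and let $a$ be
$w_y$ plus the left endpoint of $y$ in the layout of $S$. Then $\Delta_y=q$ if $[a,a+q_i)$ contains
an integer congruent to $r_q(y)$ modulo $q$, and $\Delta_y=0$ otherwise.

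Let $z$ be the last key before $x$ with $\mu_z\ge q$. All keys strictly between $z$ and $y$ have
modulus below $q$. Condition on the offset of $z$ and on the functions $r_p$ with $p<q$. This
determines $P_z$ modulo $q$. Key by key, it then determines, in both layouts, the length and the
right endpoint modulo $q$ of every interval between $z$ and $y$. If there is no such $z$, the same
holds starting from position $0$. In particular, $\Delta_{y_i}$ and $a\bmod q$ are determined.
We have revealed at most one value of $r_q$, at a key other than $y$, so $r_q(y)$ is still
uniform. Hence $\Pr[\Delta_y=q\mid\Delta_{y_i}=q_i]=q_i/q$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta>0$ and $\eps=1-\alpha-\beta>0$. There is a strongly history independent
dictionary that maintains an $(\alpha,\beta)$-tree in $O(n+\omega)$ words. For every seed, a search
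for a stored key $x$ makes at most
\[
\min\bigl\{\lceil\log(1/(\alpha f_x))\rceil,\ \lceil\log(n/\beta)\rceil\bigr\}
\]
comparisons and takes $O(1)$ time per comparison. Each insertion and deletion takes
$O(\eps^{-1}\log(2n/\beta))$ expected time, for arbitrary estimates.
\end{theorem}
\begin{proof}
The comparison bound is Lemma~\ref{lem:depth}. By Lemmas~\ref{lem:patch} and~\ref{lem:exposed},
an ordinary update takes time proportional to $\sum_{p\in\Pi,\,p<U}(L+X_p)$. We bound the
expectation of this sum over all hash functions, including those that cause overflow. By
Lemmas~\ref{lem:exposed} and~\ref{lem:decay}, the event $\mu_x=1$ contributes at most
\[
\sum_{p\ge w_x}\frac{w_x}{p}\,(L+\E X_p)=O(L+1/\delta),
\]
where $p$ ranges over powers. The event $\mu_x>1$ depends only on $h(x)$ and has probability at most
$\delta$. Summing over all $L$ powers below $U$, it contributes
$\delta L\cdot O(L+1/\delta)=O(L+1/\delta)$. Both terms are $O(L/\eps)$. By
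Lemmas~\ref{lem:cutoff} and~\ref{lem:overflow}, we rebuild with probability $O(1/(\eps n))$, which
adds $O(L/\eps)$. For every $\theta$ we have $L\le\log(2n/\beta)$.

The tree and its fields are functions of the seed and the state. To make the addresses of the
nodes so as well, we use the linear probing table of Blelloch and Golovin~\cite{blelloch}. Its
layout is determined by its size, its hash function, and its set of keys. With a $5$-wise
independent hash function and load at most $1/2$, its updates take $O(1)$ expected time. We store
the nodes in such a table, with a separate hash function from the seed, and take its size to be
the least power that is at least $4N$. Nodes hold the addresses of their parent and children, so
searches do no hashing, and a node moved by the table is relinked in $O(1)$ time.

Besides the table and the seed, we store only the parameters, $n$, $N$, $\sum_x(\mu_x-1)$, and the
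address of the root. Unused cells and scratch space are zeroed at the end of each operation.
The whole memory is then a function of the seed and the state, which gives strong history
independence.
\end{proof}

The two bounds quoted in the introduction are the cases $\alpha=\beta=15/32$ and
$(\alpha,\beta)=(15/16,1/32)$.

\section{Lower Bounds}\label{sec:lower}

In this section we drop history independence. Define the \emph{cost} of an update as one plus the
number of keys, present both before and after it, whose subtree changes in shape or content.
An algorithm that reaches nodes by walking from the root must visit all of these keys. The cost
of an update in Theorem~\ref{thm:main} is at most a constant times its running time.

We first show that every tree induces a layout on a line, and that cheap updates can only move
most keys by multiples of large powers. Write $\|z\|=1/\low(z)$, so that $\|0\|=0$.

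\begin{lemma}\label{lem:labels}
Let $U$ be a power, and let each possible key $x$ have a fixed power $w_x$ as its width. To every
binary search tree $T$ with $\depth(x)\le\log(U/w_x)$ for all its keys, we can assign strictly
increasing integer labels $\lambda_T(x)\in(0,U)$ such that $w_x$ divides $\lambda_T(x)$. If an update
of cost $c$ turns one such tree $T$ into another, $T'$, then
$\sum_x\|\lambda_{T'}(x)-\lambda_T(x)\|\le2c$, where the sum is over their common keys.
\end{lemma}
\begin{proof}
Let $\rho(v)$ be the maximum of $w_v$ and of $2\rho(u)$ over the children $u$ of $v$. At the root
this equals $\max_v w_v2^{\depth(v)-1}\le U/2$. Give the root base $0$. A node $v$ with base $b$
gets label $b+\rho(v)$, its left child gets base $b$, and its right child gets base $b+\rho(v)$.
By induction, $b$ is a multiple of $2\rho(v)$ and the labels in the subtree of $v$ lie in
$(b,b+2\rho(v))$. This proves the first claim.

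Each of the $c-1$ keys whose subtree changes contributes at most $1$ to the sum. The other common
keys form at most $c+1$ maximal unchanged subtrees. If such a subtree has root $v$, then $\rho(v)$
is unchanged, the subtree has fewer than $2\rho(v)$ keys, and all its labels move by the same
multiple of $2\rho(v)$. So it too contributes at most $1$.
\end{proof}

\begin{proposition}
If $\alpha+\beta>1$, there are arbitrarily large states with no $(\alpha,\beta)$-tree.
\end{proposition}
\begin{proof}
Take $U=4^k$ and $n=\lfloor\beta U\rfloor$. Give the smallest $m=\lfloor\alpha2^k\rfloor$ keys
estimate $1/m$ and width $2^k$, and the others estimate $0$ and width $1$. An $(\alpha,\beta)$-tree
satisfies the hypothesis of Lemma~\ref{lem:labels}. Its largest label is at least
$m2^k+n-m=(\alpha+\beta-o(1))U$, which exceeds $U$ for large $k$.
\end{proof}

When $\alpha+\beta=1-\eps$, a similar state leaves only $O(\eps U)$ labels free. Our adversary will
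demand free labels at random places and at $\Theta(\log n)$ different scales. The main step is to
show that the same free labels cannot cheaply serve many scales.

\subsection{Reserves}

Consider consecutive integer \emph{sites} $y$, each with a nonnegative integer \emph{slack}
$\sigma(y)$, and fix an integer $C\ge1$. Below, $p$ and $s$ always denote powers.

\begin{definition}[Reserve]
An \emph{$s$-reserve} is a set $H$ of sites with total slack at least $s$ such that, for every
$p\le s$, $H$ is covered by at most $s/p$ intervals containing at most $s/p+C\sqrt{sp}$ sites
altogether. Let $V_s(\sigma)$ be the set of sites within distance $Cs$ of some $s$-reserve.
\end{definition}

\begin{lemma}\label{lem:select}
Let $\Phi$ be an integer function on $\{a,\dots,b\}$ with $\Phi(y+1)-\Phi(y)\le\sigma(y)$. Suppose
that $\Phi(a)<\Phi(b)$ are multiples of $s$, and that for every $p\le s$, at most $C\sqrt{sp}$
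points $y$ have $p\nmid\Phi(y)$. Then $[a,b)$ contains an $s$-reserve.
\end{lemma}
\begin{proof}
Call $\Phi(v)-\Phi(u)$ the gain of $[u,v)$. Begin with the single interval $[a,b)$. For
$p=s,s/2,\dots,1$ in turn, cut the current intervals at all points where $p$ divides $\Phi$ and
discard the pieces whose gain is not positive. If more than $s/p$ pieces remain, keep only $s/p$
of them. Each remaining piece has gain at least $p$, so the total gain stays at least $s$. Every
site of a piece except its first has $p\nmid\Phi(y)$, so the pieces contain at most
$s/p+C\sqrt{sp}$ sites. The union of the final pieces is covered by the pieces of every stage, and
its slack is at least its gain.
\end{proof}

\begin{lemma}\label{lem:pack}
$\sum_s|V_s(\sigma)|\le34\,C\sum_y\sigma(y)$.
\end{lemma}
\begin{proof}
As in the Vitali covering lemma, scan all reserves in nonincreasing order of $s$ and choose each one
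that is disjoint from those already chosen. Every $s$-reserve then meets a chosen $s'$-reserve
with $s'\ge s$. An $s$-reserve has diameter at most $Cs$, by the case $p=s$ of the definition.
So each site of $V_s(\sigma)$ is within $2Cs$ of a chosen $s'$-reserve with $s'\ge s$.

Fix a chosen $s'$-reserve and let $s=s'2^{-m}$. Use its cover for $p=s'2^{-i}$, where
$i=\lfloor2m/3\rfloor$. The number of sites within $2Cs$ of the reserve is at most
\[
2^i(4Cs+1)+Cs'2^{-i/2}\le7Cs'2^{-m/3}.
\]
Summing over $m\ge0$ gives at most $34Cs'$. The chosen reserves are disjoint, so their values $s'$
add up to at most the total slack.
\end{proof}

\subsection{A Hard Sequence of Updates}

Fix a constant $\gamma>0$ and let $n$ be sufficiently large. Assume $\alpha,\beta\ge\gamma$ and
$n^{-1/4}\le\eps\le\gamma/20$. In this subsection, $U$ is the largest power that is at most $n$,
and $J=\lfloor\frac12\log U\rfloor$. Let $C$ be the largest power that is at most
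$\gamma J/(7000\eps)$, and $K$ the least power that is at least $28000/\gamma$. Then $KC\ge2J/\eps$.
We use three kinds of keys.

\textbf{Ballast.} Let $W$ be the largest power that is at most $\eps U$. The smallest
$\lfloor(\alpha-\eps)U/W\rfloor$ keys have width $W$. There are at most $2/\eps\le\eps U$ of them,
and their total width is at least $(\alpha-2\eps)U$.

\textbf{Light keys.} Next come $\lfloor(\beta-2\eps)U\rfloor$ keys of width $1$. Let $M$ be the
largest power less than their number, so $M\ge\gamma U/4$. Number the first $M+1$ of them
$0,\dots,M$. Site $y\in\{0,\dots,M-1\}$ is the gap between light keys $y$ and $y+1$.

\textbf{Pins.} For $0\le j<J$, a \emph{pin} of level $j$ is a pair of keys of width $2^j$ placed at
one site, with two key values set aside for each level and site. At level $j$, divide the sites
into $R_j=M/(KC2^j)$ \emph{cells} of $KC2^j$ consecutive sites. This is possible because
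$KC2^j=O(n^{3/4}\log n)$. Each cell has one pin of level $j$, at a uniformly random site in its
middle half. The total width of all pins is $2JM/(KC)\le\eps U$.

Light keys have estimate $0$, and any other key $x$ has estimate $w_x/(\alpha U)$. The estimates
sum to at most $1$, and there are at most $\beta U\le n$ keys. Hence every $(\alpha,\beta)$-tree
on these keys satisfies the hypothesis of Lemma~\ref{lem:labels}.

The sequence inserts all these keys and then runs $2n$ rounds. In round $t$, for every level $j$,
it deletes the pin of cell $t\bmod R_j$ and inserts a pin at a fresh uniformly random site in the
middle half of that cell. In all there are at most $9nJ$ updates.

\begin{theorem}\label{thm:lower}
Fix $\gamma>0$, and let $\alpha,\beta\ge\gamma$ and $n^{-1/4}\le\eps=1-\alpha-\beta\le\gamma/20$.
There is a distribution on update sequences, starting from the empty set and holding at most $n$
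keys, on which every online algorithm that maintains an $(\alpha,\beta)$-tree, deterministic or
randomized, has expected average cost $\Omega(\eps^{-1}\log n)$ per update. The constant depends
only on $\gamma$.
\end{theorem}
\begin{proof}
Use the sequence above. Let $\lambda_t(y)$ be the label of light key $y$ after round $t$, with
$t=0$ denoting the start of the rounds. Put $\sigma_t(y)=\lambda_t(y+1)-\lambda_t(y)-1$. A pin of
level $j$ at site $y$ forces $\sigma_t(y)\ge2^j$. The ballast forces all light labels above
$(\alpha-2\eps)U$, so $\sum_y\sigma_t(y)\le5\eps U+1\le24\eps M/\gamma$. By Lemma~\ref{lem:pack} and
the choice of $C$,
\begin{equation}\label{eq:few}
\sum_s|V_s(\sigma_t)|\le JM/8\qquad\text{for every }t.
\end{equation}

\emph{One window.} Fix $0\le t<n$ and a level $j$. Put $s=2^j$, $g=Ks$, $t'=t+R_j$, and
$D(y)=\lambda_{t'}(y)-\lambda_t(y)$. Consider a cell $Q$ of level $j$, so $|Q|=Cg$. Its pin is
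replaced in the window of rounds $t+1,\dots,t'$. Thus the site $y^*$ of this pin after round $t'$ is
independent of $\sigma_t$. Define
\[
\Psi(Q)=\sum_{p\le g}\sqrt{g/p}\;\bigl|\{y\in Q:p\nmid D(y)\}\bigr| .
\]
We claim that at least one of the following holds:
\begin{equation}\label{eq:three}
\Psi(Q)>|Q|/K,\qquad Q\subseteq V_g(\sigma_{t'}),\qquad y^*\in V_s(\sigma_t).
\end{equation}
Suppose $\Psi(Q)\le|Q|/K=Cs$. For each $p\le g$, the number of $y\in Q$ with $p\nmid D(y)$ is then at
most $Cs\sqrt{p/g}\le C\sqrt{sp}\le C\sqrt{gp}$. In particular, $g$ divides $D(y)$ at all but
$Cs<|Q|/4$ points of $Q$. So there are points $a\le y^*<b$ in $Q$ at which $g$ divides $D$. Taking
the nearest ones gives $b-a\le Cs+1$. Note that $D(y+1)-D(y)=\sigma_{t'}(y)-\sigma_t(y)$.

If $D(b)>D(a)$, apply Lemma~\ref{lem:select} with $\Phi=D$. It gives a $g$-reserve of $\sigma_{t'}$
inside $Q$, and hence $Q\subseteq V_g(\sigma_{t'})$. Otherwise, let $\Phi(y)=-D(y)$ for $y\le y^*$
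and $\Phi(y)=s-D(y)$ for $y>y^*$. Then $\Phi(a)<\Phi(b)$ and $\Phi\equiv-D\pmod s$. Since
$\sigma_{t'}(y^*)\ge s$, we also have $\Phi(y+1)-\Phi(y)\le\sigma_t(y)$ for all $y$. The lemma
gives an $s$-reserve of $\sigma_t$ inside $[a,b)$, and hence $y^*\in V_s(\sigma_t)$. This proves
the claim.

The probabilities of the three events in~\eqref{eq:three} therefore sum to at least $1$. We bound
the first two by Markov's inequality and the third by the independence of $y^*$, obtaining
\[
|Q|\le K\,\E\Psi(Q)+\E|Q\cap V_g(\sigma_{t'})|+2\,\E|Q\cap V_s(\sigma_t)| .
\]

\emph{All windows.} Sum this inequality over all cells, levels, and $t<n$. The left side becomes
$nJM$. Each pair $(t',g)$ occurs for at most one pair $(t,j)$, and $t'<2n$. So by~\eqref{eq:few},
the second and third terms each sum to at most $nJM/4$. Writing $\Psi$ for the sum of all the
$\Psi(Q)$, we get
\begin{equation}\label{eq:psi}
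\E\Psi\ge nJM/(2K).
\end{equation}

It remains to charge $\Psi$ to the updates. For an update $u$ of cost $c_u$ during the rounds, let
$m_u(p)$ be the number of light keys whose label changes by a non-multiple of $p$. Since
$\|z\|=\sum_{p\nmid z}1/p$, Lemma~\ref{lem:labels} gives $\sum_pm_u(p)/p\le2c_u$. If $p\nmid D(y)$,
then $y$ is counted in $m_u(p)$ for some update $u$ in the window. Each update lies in at most
$R_j=M/(Cg)$ windows of level $j$. With $p$ and $g$ ranging over powers, it follows that
\[
\Psi\le\sum_u\sum_pm_u(p)\sum_{g\ge p}\frac{M}{Cg}\sqrt{\frac gp}
\le\frac{4M}{C}\sum_u\sum_p\frac{m_u(p)}p
\le\frac{8M}C\sum_uc_u .
\]
By~\eqref{eq:psi}, the expected total cost is at least $nJC/(16K)$. The expected average cost is
thus at least $C/(144K)=\Omega(\eps^{-1}\log n)$.
\end{proof}

For $\eps>\gamma/20$, the matching bound $\Omega(\log n)$ follows by repeatedly deleting and
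reinserting a uniformly random key, whose expected depth is $\Omega(\log n)$. For constants with
$\alpha+\beta=1$, an $(\alpha,\beta)$-tree is also an $(\alpha-n^{-1/4},\beta)$-tree, so updates cost
$\Omega(n^{1/4}\log n)$. We conclude the following.

\begin{corollary}
For constants $\alpha,\beta\in(0,1)$, an $(\alpha,\beta)$-tree can be maintained at
polylogarithmic expected cost per update if and only if $\alpha+\beta<1$. In that case it can be
maintained with strong history independence in $O(\log n)$ expected time per update.
\end{corollary}

\section{Conclusion}

Snapping and patching give a strongly history independent search tree whose consistency and
robustness are both additive and hold for every seed. Its expected update time is optimal among
all binary search trees with the same search guarantee whenever $\alpha,\beta=\Omega(1)$ and
$\eps\ge n^{-1/4}$.

Several questions remain. Our update bound assumes that operations are chosen without knowledge
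of the seed. An adversary who learns the seed cannot violate the search bound or recover the
history, but can force rebuilds. We also assume that the estimates sum to at most $1$, and it would
be interesting to obtain the same bounds for unnormalized weights whose total changes abruptly.
Finally, our results are theoretical, and the constants in the update time and space have yet to
be measured against those of pairing.

\appendix
\section{History Independence}\label{sec:hi}

We use the definitions of Naor and Teague~\cite{naor}. An \emph{observation} is a copy of the
entire memory, including the seed, taken between operations.

\begin{definition}[Strong History Independence]
Consider two sequences of operations, each with $k$ observation points, such that for every $i$
the states at their $i$th observation points agree. A data structure is \emph{strongly history
independent} if, for every $k$ and every such pair, the two $k$-tuples of observations have the
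same distribution.
\end{definition}

\emph{Weak} history independence requires this only for $k=1$. If the memory is a function of the
state and of a seed fixed at initialization, then the two tuples are equal for each value of the
seed, so the structure is strongly history independent.

\end{document}
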